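\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\e}{\mathbf{e}}
\begin{document}

\title{The Linear Inequalities between\\ R\'{e}nyi Divergences of Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R\'{e}nyi divergence obeys a handful of familiar laws, among them data processing, monotonicity in the order and a weak triangle inequality. We prove that six such laws are complete: every valid unconstrained linear inequality between R\'{e}nyi divergences of orders in $(0,\infty]$, for any number of probability measures and any of their marginals, is a finite nonnegative combination of them. For rational data, validity can be decided in polynomial time. Exactly the same inequalities hold for finite-dimensional quantum states of full rank, if the Petz divergence is used below order one and the sandwiched divergence above it.

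The proof rests on a lattice property of pairwise comparisons. If multivariate R\'{e}nyi divergences that compare three measures at a time are admitted, and the total number of measures is unrestricted, then validity is undecidable already for two finite random variables.
\end{abstract}

\section{Introduction}

Most applications of R\'{e}nyi divergence proceed by chaining a few inequalities that change the order, replace one of the measures, or discard part of the observation. Van Erven and Harremo\"{e}s collected the basic properties and related them to the lattice of Lorenz diagrams \cite{vEH10,vEH14}. Such a collection raises the question whether anything is missing. For Shannon entropy the answer is discouraging. There are inequalities beyond the classical ones \cite{ZY}, no finite list suffices for four random variables \cite{Matus}, and a recent preprint shows that validity is undecidable \cite{Bag}.

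For divergences the closest result is due to Ibinson, Linden and Winter \cite{ILW}. They treated two measures, or two quantum states, at order one, and showed that nonnegativity and data processing are the only constraints on the divergences of the marginals. Linden, Mosonyi and Winter settled the homogeneous inequalities for R\'{e}nyi entropy of one fixed order other than $0$ and $1$ \cite{LMW}. When only one marginal is involved, the question is close to that of binomial inequalities between moments, which Blekherman et al.\ answered by tropicalization \cite{BRSVY}. Here the orders, the marginals and the measures all vary together. As usual for information inequalities, the measures are unconstrained: none is assumed to be a product or a mixture of others.

In Section~\ref{sec:laws} we list six laws and state that they generate all linear inequalities. In Section~\ref{sec:profiles} we construct measures with approximately prescribed divergences, and in Section~\ref{sec:complete} we finish the proof. Section~\ref{sec:lorenz} gives consequences for Lorenz diagrams and quantum states. Finally, in Section~\ref{sec:three} we show that no effective list of laws exists for the multivariate R\'{e}nyi divergences that arise in the majorization of more than two measures \cite{MPST,FFHT}.

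\section{R\'{e}nyi Divergence and its Laws\label{sec:laws}}

For probability measures with densities $p$ and $q$, let
\[
D_\alpha(P\Vert Q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}\,\mathrm d\mu ,
\]
with the limiting cases $D_1=D$ (information divergence) and $D_\infty$. Logarithms are natural. For every $\alpha\in(0,\infty]$, $D_\alpha$ does not increase under Markov kernels and is lower semi-continuous on finite alphabets. Along an increasing sequence of $\sigma$-algebras it converges to its value on the $\sigma$-algebra they generate \cite{vEH14}.

We call $\alpha'=\alpha/(\alpha-1)$ the \emph{slope} of an order $\alpha\ne1$, with $\infty'=1$. Orders above one have slopes in $[1,\infty)$ and orders below one have negative slopes. In both ranges the order decreases as the slope increases. We write $\Delta_\gamma$ for the divergence of slope $\gamma$, and put $\Delta_0=0$. For strictly positive distributions on a finite set there is a variational formula \cite{Shayevitz,vEH14}:
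\begin{equation}\label{eq:var}
\Delta_\gamma(P\Vert Q)=
\begin{cases}
\max_R\ \{D(R\Vert Q)-\gamma D(R\Vert P)\} & \text{if }\gamma\ge1,\\
\min_R\ \{D(R\Vert Q)-\gamma D(R\Vert P)\} & \text{if }\gamma\le0.
\end{cases}
\end{equation}

Let $P_1,\dots,P_k$ be joint distributions of random variables $X_1,\dots,X_n$ with values in arbitrary measurable spaces. The marginal of $P_i$ on $X_S=(X_l)_{l\in S}$ is denoted by $P_i^S$.

\begin{definition}
A \emph{term} is a tuple $t=(S,i,j,\alpha)$ with $\emptyset\ne S\subseteq\{1,\dots,n\}$ and $\alpha\in(0,\infty]$. Its value is $D_t=D_\alpha(P_i^S\Vert P_j^S)$. For a finite set $\cT$ of terms, the inequality
\begin{equation}\label{eq:ineq}
\sum_{t\in\cT}a_tD_t\ge0
\end{equation}
is \emph{valid} if it holds for all spaces and all $P_1,\dots,P_k$ for which these values are finite.
\end{definition}

\begin{lemma}\label{lem:finite}
An inequality is valid as soon as it holds for all strictly positive distributions on products of finite sets.
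\end{lemma}

\begin{IEEEproof}
The finitely many densities of the $P_i^S$ with respect to $\sum_jP_j^S$ are measurable for a product of countably generated $\sigma$-algebras. Hence all $D_t$ are approximated simultaneously by quantizing each $X_l$ along an increasing sequence of finite partitions. On a finite product, mix every $P_i$ with the uniform distribution, giving the latter weight $\varepsilon$. By data processing this does not increase $D_t$, so by lower semi-continuity the values converge to $D_t$ as $\varepsilon\downarrow0$.
\end{IEEEproof}

In laws L1--L5 below, $P,Q,R$ stand for marginals on the same set $S$ of any three of the measures, not necessarily distinct.

\begin{itemize}
\item[L1] \emph{Order.} $D_\alpha(P\Vert P)=0$, and $D_\alpha(P\Vert Q)$ is nonnegative and nondecreasing in $\alpha$.
\item[L2] \emph{Convexity.} $\Delta_\gamma(P\Vert Q)$ is convex in $\gamma$ on $[1,\infty)$ and concave on $(-\infty,0]$.
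\item[L3] \emph{Skew symmetry.} $\Delta_\gamma(P\Vert Q)=-\gamma\Delta_{1/\gamma}(Q\Vert P)$ for $\gamma<0$.
\item[L4] \emph{Weak triangle inequality.} For $\delta\ge1$, and for $\gamma\ge1$ or $\gamma<0$,
\[
\Delta_{\gamma\delta}(P\Vert R)\le\delta\Delta_\gamma(P\Vert Q)+\Delta_\delta(Q\Vert R).
\]
\item[L5] \emph{Variational inequality.} $D(R\Vert Q)-\gamma D(R\Vert P)$ is at most $\Delta_\gamma(P\Vert Q)$ for $\gamma\ge1$, and at least $\Delta_\gamma(P\Vert Q)$ for $\gamma<0$.
\item[L6] \emph{Data processing.} $D_\alpha(P_i^U\Vert P_j^U)\le D_\alpha(P_i^S\Vert P_j^S)$ for $U\subseteq S$.
\end{itemize}

Each \emph{instance} of a law is a linear inequality between at most three terms, where an equation counts as two inequalities. These laws are standard \cite{vEH14,Mironov}, and we need them only for strictly positive distributions on finite sets. There L2 and L5 are immediate from \eqref{eq:var}. For L4, use the identity
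\[
D(V\Vert R)-\gamma\delta D(V\Vert P)=\delta\bigl[D(V\Vert Q)-\gamma D(V\Vert P)\bigr]+\bigl[D(V\Vert R)-\delta D(V\Vert Q)\bigr],
\]
with $V$ maximizing the left side if $\gamma\ge1$ and minimizing the first bracket if $\gamma<0$.

\begin{theorem}\label{thm:main}
Inequality \eqref{eq:ineq} is valid if and only if it is a nonnegative linear combination of finitely many instances of L1--L6. These instances may involve new orders, but no new measures or sets are needed. If the coefficients and the finite orders are rational, validity can be decided in time polynomial in the length of the inequality.
\end{theorem}

\section{Profiles and their Realization\label{sec:profiles}}

Fix $\cT$, discard the measures that do not occur in it, and let $\cS$ be the family of sets that do occur. In this section and the next, all sets belong to $\cS$.

\begin{definition}
A \emph{profile} is an array $x=(x_i^S)$ with $0\le x_i^U\le x_i^S$ whenever $U\subseteq S$. Given $v\in[0,\infty)^{\cT}$, the profile is \emph{admissible} if for every $t=(S,i,j,\alpha)\in\cT$
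\begin{align}
x_j^U-\alpha'x_i^U&\le v_t\quad\text{for all }U\subseteq S,&&\text{if }\alpha>1,\label{eq:upper}\\
x_j^S-\alpha'x_i^S&\ge v_t,&&\text{if }\alpha<1.\label{eq:lower}
\end{align}
The cone $C(\cT)$ consists of the vectors $v\ge0$ that have the following \emph{witnesses}:
\begin{itemize}
\item[(i)] for every $t=(S,i,j,\alpha)\in\cT$ with $\alpha\ne1$, an admissible profile with $x_j^S-\alpha'x_i^S=v_t$;
\item[(ii)] for every $i$, an admissible profile $z(i)$ with $z(i)_i^S=0$ for all $S$, and $z(i)_j^S=v_t$ for all $t=(S,i,j,1)\in\cT$.
\end{itemize}
\end{definition}

The example to keep in mind is $x_i^S=D(R^S\Vert P_i^S)$ for an auxiliary distribution $R$. For strictly positive $P_i$ on a finite product, \eqref{eq:var} shows that such profiles are admissible for $v=(D_t)$ and supply all the witnesses.

The conditions are jointly linear in $v$ and the $|\cT|+k$ witnesses. Since $k\le2|\cT|$ and $|\cS|\le|\cT|$, the cone $C(\cT)$ is a projection of a polyhedral cone with polynomially many variables and constraints.

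The key observation is that the vectors in $\mathbb R^k$ that satisfy a constraint \eqref{eq:upper} are closed under the coordinatewise maximum $\vee$, while \eqref{eq:lower} is preserved by any increase of the vector. Closure under maxima is a known source of tractability in constraint satisfaction \cite{JC}. Here it lets us change a profile outside a set $S$ while keeping it fixed inside.

\begin{lemma}\label{lem:extend}
Let $v\in C(\cT)$, let $x$ be admissible, fix $S$ and $i$, and put $c=x_i^S$. Let $z=z(i)$; if $c\ge\max_tv_t$, one may also take $z=0$. Define
\[
y^U=x^U\quad(U\subseteq S),\qquad
y^U=(z^U+c\mathbf 1)\vee\bigvee_{W\subseteq U\cap S}x^W\quad(U\not\subseteq S).
\]
Then $y$ is an admissible profile and $\max_Uy_i^U=c$.
\end{lemma}

\begin{IEEEproof}
The vector $y^U$ increases with $U$ by construction. The last claim follows from $z_i^U=0$ and $x_i^W\le c$ for $W\subseteq S$. It remains to check the constraints at sets $U\not\subseteq S$.

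A constraint \eqref{eq:upper} imposed at $U$ is also imposed at each $W\subseteq U$, so $x^W$ satisfies it. So does $z^U+c\mathbf 1$, because $z^U$ does and $\alpha'\ge1$. Hence their maximum satisfies it. A constraint \eqref{eq:lower} holds because $y^U\ge z(i)^U$ or, if $z=0$ is used, because every entry of $y^U$ is at least $c\ge v_t$.
\end{IEEEproof}

\begin{theorem}\label{thm:realize}
For every $v\in C(\cT)$ and $N\ge2$ there are distributions $P_1,\dots,P_k$ on a product of finite sets such that
\[
D_t=Nv_t+O(\log N)\qquad(t\in\cT).
\]
The sets and the implied constant depend only on $\cT$ and $v$.
\end{theorem}

\begin{IEEEproof}
Choose witnesses, and let $L$ exceed all their entries and all $v_t$. Let $E$ be the set of numbers in $[0,2L]$ that are nonnegative integer combinations of entries of the witnesses. This set is finite. Let $\Omega$ be the finite set of admissible profiles with entries in $E$. It contains the witnesses. It is also closed under the operation of Lemma~\ref{lem:extend}, if we take $z=z(i)$ for $c<L$ and $z=0$ for $c\ge L$.

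For $x\in\Omega$ put $w_i(x)=\max_Ux_i^U$ and $Y_S(x)=(x^U)_{U\subseteq S}$. Then
\begin{equation}\label{eq:cell}
\min\{w_i(y)\mid y\in\Omega,\ Y_S(y)=Y_S(x)\}=x_i^S,
\end{equation}
since $w_i(y)\ge y_i^S=x_i^S$ and the lemma provides a case of equality. Define a distribution on $\Omega$ by
\[
Q_i(x)=\frac{e^{-Nw_i(x)}}{N|\Omega|}\qquad(x\ne z(i)),
\]
with the remaining mass, at least $1-1/N$, on $z(i)$. As $w_i(z(i))=0$, Equation \eqref{eq:cell} gives
\[
-\log Q_i\bigl(Y_S=Y_S(x)\bigr)=Nx_i^S+O(\log N).
\]
Consider the divergence of order $\alpha$ between the laws of $Y_S$ under $Q_i$ and $Q_j$, where $t=(S,i,j,\alpha)\in\cT$. Keeping the largest summand, we find that up to $O(\log N)$ it equals
\[
N\max_{x\in\Omega}(x_j^S-\alpha'x_i^S)\quad\text{if }\alpha>1,\qquad
N\min_{x\in\Omega}(x_j^S-\alpha'x_i^S)\quad\text{if }\alpha<1.
\]
By admissibility and (i), this is $Nv_t$. If $\alpha=1$, the value $Y_S(z(i))$ contributes $Nz(i)_j^S+O(\log N)=Nv_t+O(\log N)$. The other values have total $Q_i$-probability at most $1/N$ and log-likelihood ratios $O(N)$, so they contribute $O(1)$.

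To turn the $Y_S$ into marginals we use secret sharing, as in \cite{ILW}. Identify $E^k$ with a cyclic group. Given $x$, and independently for each $U\in\cS$, choose shares $(\xi_l^U)_{l\in U}$ uniformly subject to $\sum_l\xi_l^U=x^U$. Let $X_l=(\xi_l^U)_{U\ni l}$, and let $P_i$ be the law of $(X_1,\dots,X_n)$ when $x$ has law $Q_i$. Then $X_S$ determines $Y_S$. Any proper subfamily of the shares of $x^U$ is uniform, so the conditional law of $X_S$ given $x$ depends only on $Y_S(x)$. By data processing in both directions, $X_S$ and $Y_S$ give the same divergences.
\end{IEEEproof}

\section{Completeness of the Laws\label{sec:complete}}

We now forget the measures and treat the values of the terms as unknown real numbers.

\begin{proposition}\label{prop:laws}
For every $\cT$ there is a finite set of instances of L1--L6, involving only the measures and sets of $\cT$, such that every real solution of these instances restricts to a vector in $C(\cT)$.
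\end{proposition}

\begin{IEEEproof}
Let $\Gamma_0$ consist of $1$ and the positive slopes in $\cT$, and let $\Gamma_1$ consist of the products of at most $k$ factors from $\Gamma_0$. Let $\Gamma$ consist of $\Gamma_1$ and all numbers $(\eta\gamma/\delta)^{\pm1}$, where $\eta$ is a negative slope in $\cT$ and $\gamma,\delta\in\Gamma_1$. Take all instances that involve only order one and slopes in $\Gamma\cup\{0\}$. Denote a solution by $D_{ij}^S$ at order one and by $\Delta_{ij}^S(\gamma)$ at slope $\gamma$.

By L1, L5 and L6, the arrays $z(i)_j^S=D_{ij}^S$ are witnesses for (ii). They also serve in (i) for terms with $i=j$. So fix a term $(S,i,j,\alpha)\in\cT$ with $i\ne j$ and slope $\gamma_0$.

\emph{Step 1: two coordinates.} We find $c_i,c_j\ge0$ such that $c_j-\gamma_0c_i=\Delta_{ij}^S(\gamma_0)$ and, for all $p,q\in\{i,j\}$ and $\gamma\in\Gamma$,
\begin{equation}\label{eq:support}
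c_q-\gamma c_p\le\Delta_{pq}^S(\gamma)\quad\text{if }\gamma\ge1,\qquad
c_q-\gamma c_p\ge\Delta_{pq}^S(\gamma)\quad\text{if }\gamma<0.
\end{equation}
The cases $p=q$ are automatic. For negative slopes, the conditions for $(p,q)=(j,i)$ follow from those for $(i,j)$ by L3. Write $f=\Delta_{ij}^S$.

Suppose $\gamma_0\ge1$. On $\Gamma_1$ the function $f$ is convex and nonincreasing, so a line $\gamma\mapsto c_j-\gamma c_i$ with $c_i\ge0$ supports it from below at $\gamma_0$. Then $c_j=f(\gamma_0)+\gamma_0c_i\ge\max\{c_i,f(\gamma_0)\}$. Hence $c_i-\gamma c_j\le0$ for $\gamma\ge1$, and $c_j-\gamma c_i\ge f(\gamma_0)\ge f(\gamma)$ for $\gamma<0$ by L1. This proves \eqref{eq:support}.

Suppose $\gamma_0<0$. On the nonpositive part of $\Gamma\cup\{0\}$ the function $f$ is concave and nonincreasing, so such a line, again with $c_i\ge0$, supports it from above at $\gamma_0$. Evaluating at zero gives $c_j\ge0$. From $c_j-\gamma_0c_i=f(\gamma_0)$ and L3 we get $c_j\le\Delta_{ij}^S(\gamma_0)$ and $c_i\le\Delta_{ji}^S(1/\gamma_0)$. By L1 these bounds imply the conditions for $\gamma\ge1$.

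\emph{Step 2: the remaining coordinates.} We propagate bounds along paths, as is usual for inequalities in two variables \cite{Shostak}. Let $I_U=\{i,j\}$ if $U\subseteq S$, and $I_U=\{i\}$ otherwise. A \emph{walk} for $U$ starts at an index $p\in I_U$ with the value $c_p$. In each step it moves from an index $l$ to an index $m$, chooses $\delta\in\Gamma_0$, and replaces its value $u$ by $\delta u+\Delta_{lm}^U(\delta)$. Let $x_l^U$ be the least value of a walk that ends at $l$.

Each step is an increasing function that does not lower a nonnegative value. Thus deleting a cycle does not raise the final value, and the minimum is attained without repeated indices. Applying L4 along such a walk gives
\begin{equation}\label{eq:walk}
x_l^U\ge\gamma c_p+\Delta_{pl}^U(\gamma)\quad\text{for some }p\in I_U,\ \gamma\in\Gamma_1 .
\end{equation}
As $U$ grows, $I_U$ can only shrink and $\Delta^U$ can only increase, so $x$ is a profile. Extending a walk by one step and using L6 gives \eqref{eq:upper}. For $q\in\{i,j\}$ the empty walk gives $x_q^S\le c_q$, and \eqref{eq:walk} with \eqref{eq:support} gives $x_q^S\ge c_q$. So $x$ attains the equality required in (i).

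\emph{Step 3: orders below one.} Take a term of $\cT$ with set $U$, indices $l,m$ and slope $\eta<0$. We omit the superscript $U$. By \eqref{eq:walk} there are $p,q\in I_U$ and $\gamma,\delta\in\Gamma_1$ with
\[
x_l\ge\gamma c_p+\Delta_{pl}(\gamma),\qquad x_m\ge\delta c_q+\Delta_{qm}(\delta).
\]
Put $\kappa=\eta\gamma/\delta$. Using L4 and L3 twice each,
\begin{align*}
\Delta_{lm}(\eta)&\le\delta\Delta_{lq}(\eta/\delta)+\Delta_{qm}(\delta)
=-\eta\Delta_{ql}(\delta/\eta)+\Delta_{qm}(\delta)\\
&\le-\eta\gamma\Delta_{qp}(1/\kappa)-\eta\Delta_{pl}(\gamma)+\Delta_{qm}(\delta)
=\delta\Delta_{pq}(\kappa)-\eta\Delta_{pl}(\gamma)+\Delta_{qm}(\delta).
\end{align*}
Moreover $\Delta_{pq}(\kappa)\le c_q-\kappa c_p$. If $U\subseteq S$ this follows from L6 and \eqref{eq:support}, and otherwise $p=q$ and the left side is zero. Substituting gives $\Delta_{lm}(\eta)\le x_m-\eta x_l$, which is \eqref{eq:lower}.
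\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
A nonnegative combination of instances is valid by Lemma~\ref{lem:finite}. If \eqref{eq:ineq} is valid, then $\sum_ta_tv_t\ge0$ on $C(\cT)$, by Theorem~\ref{thm:realize} with $N\to\infty$. If $\sum_ta_tv_t\ge0$ on $C(\cT)$, then it holds for every solution of the finite system in Proposition~\ref{prop:laws}, and by Farkas' lemma it is a nonnegative combination of that system. So all three properties are equivalent. Nonnegativity on $C(\cT)$ is tested by a linear program of polynomial size.
\end{IEEEproof}

\section{Lorenz Diagrams and Quantum States\label{sec:lorenz}}

The \emph{Lorenz diagram} of $(P,Q)$ is the set of points $(\int f\,\mathrm dP,\int f\,\mathrm dQ)$ with $0\le f\le1$ \cite{vEH10}. For distributions on finite sets, one diagram contains another exactly when a Markov kernel maps the first pair to the second \cite{Blackwell}. The diagrams of marginals therefore grow with $S$. Conversely, a family of experiments that is monotone over a partially ordered set need not come from nested $\sigma$-algebras on one space \cite{BFK}. At the scale of many samples, R\'{e}nyi divergence detects no such obstruction.

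\begin{corollary}
For every nonempty $S$, let $Q_{1,S},\dots,Q_{k,S}$ be strictly positive distributions on a finite set. Suppose that the Lorenz diagram of $(Q_{i,U},Q_{j,U})$ is contained in that of $(Q_{i,S},Q_{j,S})$ for all $i,j$ and $U\subseteq S$. Then for every finite $\cT$ and $N\ge2$ there are joint distributions $P_1,\dots,P_k$ with
\[
D_\alpha(P_i^S\Vert P_j^S)=ND_\alpha(Q_{i,S}\Vert Q_{j,S})+O(\log N)\qquad\text{for all }(S,i,j,\alpha)\in\cT.
\]
\end{corollary}

\begin{IEEEproof}
The numbers $D_\alpha(Q_{i,S}\Vert Q_{j,S})$ satisfy L1--L5, which concern one set at a time. They satisfy L6 by hypothesis. Apply Proposition~\ref{prop:laws} and Theorem~\ref{thm:realize}.
\end{IEEEproof}

Completeness also lets us transfer all valid inequalities to another setting by checking six of them. For density matrices of full rank, let
\[
D_\alpha(\rho\Vert\sigma)=\frac1{\alpha-1}\log
\begin{cases}
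\Tr\rho^\alpha\sigma^{1-\alpha}&\text{if }\alpha<1\text{ (Petz)},\\
\Tr\bigl(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\bigr)^\alpha&\text{if }\alpha>1\text{ (sandwiched)},
\end{cases}
\]
and define orders $1$ and $\infty$ by limits. We use the following known facts.

\begin{itemize}
\item These divergences are additive, satisfy L1 and L3, and do not increase under quantum channels. The function $\alpha\mapsto D_\alpha(\rho\Vert\sigma)$ on $(0,1)$ is that of a pair of strictly positive classical distributions \cite{Tomamichel}.
\item For $\alpha\ge1$, $D_\alpha(\rho\Vert\sigma)$ is the limit of $1/N$ times the largest classical divergence obtained by measuring $N$ copies \cite{HP,MO}.
\item Consider tests $0\le M_N\le I$ for which $\Tr\rho^{\otimes N}(I-M_N)$ decays with exponent at least $c>0$. By the quantum Hoeffding bound \cite{Hayashi,Nagaoka}, the best exponent of $\Tr\sigma^{\otimes N}M_N$ is
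\[
H_{\rho\sigma}(c)=\sup_{\gamma<0}\{\Delta_\gamma(\rho\Vert\sigma)+\gamma c\}.
\]
\end{itemize}

\begin{theorem}
With these divergences, \eqref{eq:ineq} holds for the reduced states of all full-rank states on finite-dimensional $n$-party systems if and only if it is valid classically.
\end{theorem}

\begin{IEEEproof}
Diagonal states and Lemma~\ref{lem:finite} give one direction. For the other it suffices to verify the laws. The first fact gives L1, L3, L6 and the concavity in L2.

For positive slopes, each of L2, L4 and L5 bounds one divergence of order at least one by a nonnegative combination of others. Measure $N$ copies in a way that is nearly optimal for the divergence to be bounded. Apply the classical law, use data processing on the other divergences, divide by $N$ and let $N\to\infty$.

For $\alpha<1$, L5 follows from the Gibbs variational principle and the Golden--Thompson inequality:
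\[
\alpha D(\tau\Vert\rho)+(1-\alpha)D(\tau\Vert\sigma)\ge-\log\Tr e^{\alpha\log\rho+(1-\alpha)\log\sigma}\ge(1-\alpha)D_\alpha(\rho\Vert\sigma).
\]
It remains to prove L4 for $\gamma<0$. For a nonzero test $M_N$, data processing and \eqref{eq:var} with a point mass give
\[
-\log\Tr\sigma^{\otimes N}M_N\le-\delta\log\Tr\tau^{\otimes N}M_N+N\Delta_\delta(\tau\Vert\sigma).
\]
Hence, for every $c>0$,
\[
\Delta_{\gamma\delta}(\rho\Vert\sigma)\le H_{\rho\sigma}(c)-\gamma\delta c\le\delta\bigl(H_{\rho\tau}(c)-\gamma c\bigr)+\Delta_\delta(\tau\Vert\sigma).
\]
Since $\Delta_\gamma(\rho\Vert\tau)$ is concave and nonincreasing in $\gamma<0$, it equals $\inf_{c>0}\{H_{\rho\tau}(c)-\gamma c\}$. This proves L4.
\end{IEEEproof}

\section{Comparing Three Measures at a Time\label{sec:three}}

Let $P_1,\dots,P_k$ be strictly positive joint distributions of two finite random variables $X$ and $Y$, and let $Z$ be one of $X$, $Y$, $XY$. For $a\in\mathbb R^k$ with positive sum $|a|=\sum_ia_i$, put
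\[
\Lambda_Z(a)=|a|\log\sum_z\prod_iP_i^Z(z)^{a_i/|a|}.
\]
We call $a$ \emph{monotone} if it has no negative entry or exactly one positive entry. If $a$ is monotone and has at least two nonzero entries, then $\Lambda_Z(a)/(\max_ia_i-|a|)$ is a \emph{multivariate R\'{e}nyi divergence} \cite{FFHT}. These divergences are additive and satisfy data processing. With unit vectors $\e_i$ we have, for instance, $\Lambda_Z(2\e_i-\e_j)=D_2(P_i^Z\Vert P_j^Z)$.

\begin{theorem}\label{thm:undec}
No algorithm decides whether a given linear inequality between multivariate R\'{e}nyi divergences of marginals holds for all strictly positive distributions of two finite random variables. This remains true if the coefficients and the vectors $a$ are rational and every divergence involves at most three measures. The number $k$ of measures is part of the input.
\end{theorem}

Write $x_i^Z(R)=D(R^Z\Vert P_i^Z)$. The Gibbs variational principle gives
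\begin{equation}\label{eq:gibbs}
\Lambda_Z(a)=\max_R\{-a\cdot x^Z(R)\},
\end{equation}
and the maximum is attained when $R^Z\propto\prod_i(P_i^Z)^{a_i/|a|}$. Our first lemma allows us to use arbitrary vectors $a$, provided $\Lambda_Z(a)$ enters with a positive coefficient.

\begin{lemma}\label{lem:split}
From a rational vector $a$ with $|a|>0$ one can compute monotone rational vectors $a^1,\dots,a^q$, each with positive sum and at most three nonzero entries, such that $\Lambda_Z(a)=\min\sum_r\Lambda_Z(a^r)$. The $a^r$ may have entries at new indices, and the minimum is over the measures with these indices.
\end{lemma}

\begin{IEEEproof}
Suppose $0<|b|<|a|$ and $b$ has a nonzero entry at exactly one new index $u$. Then
\[
\Lambda_Z(a)=\min_{P_u}\{\Lambda_Z(b)+\Lambda_Z(a-b)\}.
\]
Indeed, \eqref{eq:gibbs} gives ``$\le$''. We can choose $P_u^Z$ so that the maximizer for $b$ equals that for $a$. It is then also the maximizer for $a-b$, and equality holds. We call this \emph{splitting off} $b$, and use a new index each time.

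Let the positive entries of $a$ sum to $A$ and the negative ones to $-B$. If $B>0$, choose a rational $\kappa\in(1,A/B)$. For each pair with $a_i>0>a_j$, split off the monotone vector
\[
\frac{-a_ia_j}{A}\Bigl(\kappa\e_i-\e_j-\frac{\kappa-1}2\e_u\Bigr).
\]
The sums of these vectors add up to $(\kappa-1)B/2<|a|$, and the final remainder has no negative entry.

If a nonnegative $a$ has more than three nonzero entries, say $a_1,a_2>0$, split off $b=a_1\e_1+a_2\e_2-\frac{a_1}4\e_u$. The remainder is nonnegative and has one nonzero entry fewer. Split $b$ in turn into the monotone vectors $\frac{a_1}4(3\e_1-\e_u-\e_{u'})$ and $\frac{a_1}4(\e_1+\e_{u'})+a_2\e_2$. Repeat until the remainder has three nonzero entries.
\end{IEEEproof}

A \emph{two-counter machine} has instructions that increment a counter, that branch on whether a counter is zero and decrement it if it is not, or that halt. It is undecidable whether such a machine halts when started with both counters at zero \cite{Minsky}. We express this as a discounted control problem. Checking a guess by a squared penalty is a device familiar from probabilistic automata \cite{BC}.

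Put $\lambda=1/8$, $\theta=2/(1-\lambda)$ and $\mathcal U=\{u\in[0,1]^7\mid u_1=1\}$. A \emph{system} is a finite bipartite directed multigraph with a start vertex $s_0$, in which every vertex has an outgoing edge. Each edge $g$ carries
\begin{itemize}
\item a nonnegative rational $7\times7$ matrix $A_g$ with first row $(1,0,\dots,0)$ and row sums at most one;
\item a rational linear form $c_g$ of $\ell_1$-norm at most $5$ that is nonnegative on $\mathcal U$.
\end{itemize}
Edges leaving $s_0$ must have $A_gu=u_1\mathbf 1$ and $c_g(u)=2u_1$. For $u\in\mathcal U$, define
\[
V_s(u)=\min\sum_{n\ge1}\lambda^{n-1}c_{g_n}(A_{g_{n-1}}\cdots A_{g_1}u),
\]
where the minimum is over infinite paths $g_1g_2\dots$ from $s$. It is attained by compactness, and $0\le V_s(u)<6$.

\begin{lemma}\label{lem:system}
From a two-counter machine one can compute a system with $V_{s_0}(\mathbf 1)=\theta$ if the machine never halts, and $V_{s_0}(\mathbf 1)>\theta$ if it halts.
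\end{lemma}

\begin{IEEEproof}
Use vectors $u=(1,y_1,y_1^2,y_2,y_2^2,b,b^2)$, where a counter with value $m$ is stored as $y=\lambda^m$. The assignments $y\leftarrow\lambda y$, $b\leftarrow1$, $b\leftarrow\lambda b$ and $y\leftarrow b$ are given by matrices of the required kind. We specify the net costs $c_g(u)-2u_1$, evaluated before the assignment. They will have norm at most $3$ and be at least $-2$ on $\mathcal U$.

There is a vertex for each instruction, and one edge from $s_0$ to the first instruction. An increment is an edge $y\leftarrow\lambda y$ of net cost $0$. A halt is a loop of net cost $1$. A branching instruction has two outgoing edges. One leads to its successor for the case zero, at net cost $1-y$. The other sets $b\leftarrow1$ at net cost $y^2$ and leads to an auxiliary vertex. This vertex has a loop $b\leftarrow\lambda b$ of net cost $0$, and an edge $y\leftarrow b$ of net cost $\lambda b-2y$ to the other successor.

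Staying at the auxiliary vertex forever costs $y^2>0$. Passing through it with $m$ loops sets the counter to $m$, at the discounted net cost
\[
y^2+\lambda^{m+1}(\lambda^{m+1}-2y)=(y-\lambda^{m+1})^2 .
\]
This vanishes exactly when the counter was $m+1$. So the discounted net cost of any path is a sum of nonnegative contributions. It is zero exactly when the path follows the computation and never halts. The terms $2u_1$ add $\theta$. Finally, make the graph bipartite by recording the parity of the number of steps in the vertex.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:undec}]
Take the system of Lemma~\ref{lem:system}. Put $Z(s)=X$ on one side of the bipartition and $Z(s)=Y$ on the other. We use measures $P_0,P_\circ,P_*$, a measure $P_g$ for every edge, and two measures $P_j,P_{\bar\jmath}$ for every \emph{register} $j=(s,m)$, where $s$ is a vertex and $1\le m\le8$. The first seven registers of a vertex will hold $u$ and the eighth a budget $r$. For an edge $g$ from $s$ to $s'$, let $B_g$ consist of the vectors
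\[
\pm\Bigl(\e_{s',m}-\sum_{l\le7}A_g(m,l)\e_{s,l}\Bigr)\quad(m\le7),\qquad
\lambda\e_{s',8}-\e_{s,8}+\sum_{l\le7}c_{g,l}\,\e_{s,l}.
\]
They have $\ell_1$-norm at most $7$. Let $\varepsilon$ be the sum of the following quantities:
\begin{itemize}
\item[E1] $D_2(P_*\Vert P_0)$ and, for every edge $g$ with source $s$, $D_2(P_g\Vert P_0)$ and $D_2(P_0^{Z(s)}\Vert P_g^{Z(s)})$;
\item[E2] $\Lambda_{XY}(3\e_0-\e_j-\e_{\bar\jmath})+\Lambda_{Z(s)}(\e_j+\e_{\bar\jmath})$ for every register $j=(s,m)$;
\item[E3] $\Lambda_{XY}(a)+\sum_{i:a_i>0}a_iD_2(P_\circ\Vert P_i)$ for every edge $g$ and every $a=b+8\e_g$ with $b\in B_g$.
\end{itemize}
We show that
\begin{equation}\label{eq:goal}
\Lambda_{Z(s_0)}(\e_{s_0,8}-\theta\e_{s_0,1}+8\e_*)+1100\,\varepsilon\ge0
\end{equation}
holds for all measures if and only if the machine never halts. The left side is a positive combination of quantities $\Lambda_Z(a)$ with $|a|>0$, so Lemma~\ref{lem:split} then yields the theorem.

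\emph{Preliminary bounds.} Put $h(R)=D(R\Vert P_0)$. By \eqref{eq:gibbs}, for every $R$ the quantity in E2 is at least
\[
(x_j^{XY}-x_j^{Z(s)})(R)+(x_{\bar\jmath}^{XY}-x_{\bar\jmath}^{Z(s)})(R)-3h(R).
\]
Both differences are nonnegative by data processing. Taking $R=P_0$ shows that E2 is nonnegative. Taking $R=P_\circ$ in \eqref{eq:gibbs} and using $D\le D_2$ shows the same for E3. So each listed quantity lies in $[0,\varepsilon]$. It follows that for every $R$, every register $j=(s,m)$ and every $b\in B_g$,
\begin{equation}\label{eq:errors}
0\le x_j^{XY}(R)-x_j^{Z(s)}(R)\le\varepsilon+3h(R),\qquad
b\cdot x^{XY}(R)\ge-\varepsilon-8D(R\Vert P_g).
\end{equation}

\emph{Suppose the machine never halts.} Let $g_1g_2\dots$ be a path of cost $\theta$ through vertices $s_0,s_1,\dots$. Put $R_0=P_*$. Let $R_n$ have the same marginal on $Z(s_{n-1})$ as $R_{n-1}$, and the same conditional distribution given $Z(s_{n-1})$ as $P_{g_n}$. Write $h_n=h(R_n)$. From E1 and \eqref{eq:var} we get $h_0\le\varepsilon$ and
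\[
D(R_n\Vert P_{g_n})=x_{g_n}^{Z(s_{n-1})}(R_{n-1})\le2h_{n-1}+\varepsilon,\qquad
h_n\le2D(R_n\Vert P_{g_n})+\varepsilon .
\]
By induction, $h_n+\varepsilon\le2\cdot4^n\varepsilon$ and $D(R_n\Vert P_{g_n})\le4^n\varepsilon$.

Let $(u^n,r_n)\in\mathbb R^7\times\mathbb R$ list the numbers $x_{s_n,m}^{Z(s_n)}(R_n)$. These do not change if $R_n$ is replaced by $R_{n+1}$. Apply \eqref{eq:errors} to $R_n$ and $g_n$. With $\delta_n=(1+8+7\cdot6)4^n\varepsilon=51\cdot4^n\varepsilon$, we obtain
\[
\Vert u^n-A_{g_n}u^{n-1}\Vert_\infty\le\delta_n,\qquad
r_{n-1}\le\lambda r_n+c_{g_n}(u^{n-1})+\delta_n .
\]
Put $\bar u^n=A_{g_n}\cdots A_{g_1}u^0$. The matrices do not increase the maximum norm, so $\Vert u^{n-1}-\bar u^{n-1}\Vert_\infty\le\delta_n/3$. Therefore
\[
r_{n-1}\le\lambda r_n+c_{g_n}(\bar u^{n-1})+\tfrac83\delta_n .
\]
The $r_n$ are bounded, because the measures are strictly positive on a finite set. The first edge uses only the coordinate $u^0_1$, so by linearity the trajectory $\bar u^n$ has discounted cost $\theta u_1^0$. Iterating the last inequality gives
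\[
r_0\le\theta u_1^0+\tfrac83\sum_{n\ge1}\lambda^{n-1}\delta_n=\theta u_1^0+1088\,\varepsilon .
\]
By \eqref{eq:gibbs} with $R=P_*$, the first term of \eqref{eq:goal} is at least $\theta u_1^0-r_0$. So \eqref{eq:goal} holds.

\emph{Suppose the machine halts.} Then $V=V_{s_0}(\mathbf 1)>\theta$. Let
\[
K_s=\{(u,r)\mid u\in\mathcal U,\ 0\le r\le V_s(u)\}\cup\{0\}\subseteq[0,6]^8 .
\]
For an edge $g$ from $s$ to $s'$ we have $V_s(u)\le c_g(u)+\lambda V_{s'}(A_gu)$. Hence
\[
\Phi_g(u,r)=\bigl(A_gu,\ \max\{0,(r-c_g(u))/\lambda\}\bigr)
\]
maps $K_s$ into $K_{s'}$. Fix $\delta>0$. Choose finite $\delta$-nets $F_s\subseteq K_s$ for the maximum norm, with $0\in F_s$ and $(\mathbf 1,V)\in F_{s_0}$. Choose maps $\tilde\Phi_g\colon F_s\to F_{s'}$ within $\delta$ of $\Phi_g$, with $\tilde\Phi_g(0)=0$.

On the product of the $F_s$, with points $\omega=(\omega_s)$, let $X$ and $Y$ collect the coordinates on the two sides of the graph. Let $P_i\propto e^{-Nw_i}$, where
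\begin{gather*}
w_0=0,\qquad w_{s,m}=\omega_{s,m},\qquad w_{\bar\jmath}=\max w_j-w_j,\\
w_g=6\cdot1[\omega_{s'}\ne\tilde\Phi_g(\omega_s)],\qquad
w_\circ=6\cdot1[\omega\ne0],\qquad
w_*=6\cdot1[\omega_{s_0}\ne(\mathbf 1,V)].
\end{gather*}
Every $w_i$ has minimum zero. If $w_i^Z$ denotes the minimum of $w_i$ given the value of $Z$, then $\Lambda_Z(a)/N\to\max(-a\cdot w^Z)$ as $N\to\infty$. We evaluate these limits.

The quantities E1 give zero. For the last of them, note that $w_g^{Z(s)}=0$, because $\omega_{s'}$ lies on the other side. The quantities E2 give zero, because $w_j$ and $w_{\bar\jmath}$ depend only on $Z(s)$ and have constant sum. In E3, each $D_2(P_\circ\Vert P_i)$ gives zero, because $w_i(0)=0$ and $w_i\le6$ for registers and edges. Moreover $-b\cdot w-8w_g$ is at most $\delta$ where $w_g=0$, and at most $42-48$ elsewhere. Thus $\lim\varepsilon/N\le C\delta$, where $C$ depends only on the system.

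For the first term of \eqref{eq:goal}, the function to be maximized equals $\theta-V$ where $\omega_{s_0}=(\mathbf 1,V)$, and is at most $\theta-48$ elsewhere. Its limit is therefore $\theta-V<0$. So \eqref{eq:goal} fails for small $\delta$ and large $N$.
\end{IEEEproof}

\section{Discussion}

For linear inequalities between ordinary R\'{e}nyi divergences there is no analogue of the non-Shannon inequalities. A proof needs only L1--L6, and a counterexample can be built from a solution of a linear program. For multivariate divergences the false inequalities can be enumerated by searching through rational distributions. By Theorem~\ref{thm:undec} the true ones cannot, so no sound and effective proof system derives them all. The step that breaks down is Lemma~\ref{lem:extend}: a constraint such as $x_2+x_3\le3x_1+v$ is not preserved under maxima.

Our results do not cover order zero or nonlinear inequalities. Nor do they cover inequalities that require relations between the measures, such as additivity or convexity in $(P,Q)$. Requiring one measure to be uniform makes entropies expressible and brings back the difficulties of Shannon inequalities. It would be interesting to know whether mixtures can be admitted without losing decidability, and whether the multivariate problem is decidable when there are only three measures in total.

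\begin{thebibliography}{99}
\bibitem{vEH10} T. van Erven and P. Harremo\"{e}s, ``R\'{e}nyi divergence and majorization,'' in \emph{Proc. IEEE ISIT}, 2010, arXiv:1001.4448.
\bibitem{vEH14} T. van Erven and P. Harremo\"{e}s, ``R\'{e}nyi divergence and Kullback-Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{ZY} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{Matus} F. Mat\'{u}\v{s}, ``Infinitely many information inequalities,'' in \emph{Proc. IEEE ISIT}, 2007.
\bibitem{Bag} ``Undecidability of bag query containment and unconditional linear information inequalities,'' arXiv:2612.24918, 2026.
\bibitem{ILW} B. Ibinson, N. Linden, and A. Winter, ``All inequalities for the relative entropy,'' \emph{Commun. Math. Phys.}, vol.~269, 2007.
\bibitem{LMW} N. Linden, M. Mosonyi, and A. Winter, ``The structure of R\'{e}nyi entropic inequalities,'' \emph{Proc. R. Soc. A}, vol.~469, 2013.
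\bibitem{BRSVY} G. Blekherman, F. Rinc\'{o}n, R. Sinn, C. Vinzant, and J. Yu, ``Moments, sums of squares, and tropicalization,'' arXiv:2203.06291, 2022.
\bibitem{MPST} X. Mu, L. Pomatto, P. Strack, and O. Tamuz, ``From Blackwell dominance in large samples to R\'{e}nyi divergences and back again,'' \emph{Econometrica}, vol.~89, 2021.
\bibitem{FFHT} M. U. Farooq, T. Fritz, E. Haapasalo, and M. Tomamichel, ``Matrix majorization in large samples,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.
\bibitem{Shayevitz} O. Shayevitz, ``On R\'{e}nyi measures and hypothesis testing,'' in \emph{Proc. IEEE ISIT}, 2011.
\bibitem{Mironov} I. Mironov, ``R\'{e}nyi differential privacy,'' in \emph{Proc. IEEE Computer Security Foundations Symp.}, 2017.
\bibitem{JC} P. G. Jeavons and M. C. Cooper, ``Tractable constraints on ordered domains,'' \emph{Artificial Intelligence}, vol.~79, 1995.
\bibitem{Shostak} R. Shostak, ``Deciding linear inequalities by computing loop residues,'' \emph{J. ACM}, vol.~28, 1981.
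\bibitem{Blackwell} D. Blackwell, ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, vol.~24, 1953.
\bibitem{BFK} B. Brooks, A. Frankel, and E. Kamenica, ``Information hierarchies,'' \emph{Econometrica}, vol.~90, 2022.
\bibitem{Tomamichel} M. Tomamichel, \emph{Quantum Information Processing with Finite Resources}. Springer, 2016.
\bibitem{HP} F. Hiai and D. Petz, ``The proper formula for relative entropy and its asymptotics in quantum probability,'' \emph{Commun. Math. Phys.}, vol.~143, 1991.
\bibitem{MO} M. Mosonyi and T. Ogawa, ``Quantum hypothesis testing and the operational interpretation of the quantum R\'{e}nyi relative entropies,'' \emph{Commun. Math. Phys.}, vol.~334, 2015.
\bibitem{Hayashi} M. Hayashi, ``Error exponent in asymmetric quantum hypothesis testing and its application to classical-quantum channel coding,'' \emph{Phys. Rev. A}, vol.~76, 2007.
\bibitem{Nagaoka} H. Nagaoka, ``The converse part of the theorem for quantum Hoeffding bound,'' arXiv:quant-ph/0611289, 2006.
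\bibitem{Minsky} M. L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{BC} V. D. Blondel and V. Canterini, ``Undecidable problems for probabilistic automata of fixed dimension,'' \emph{Theory Comput. Syst.}, vol.~36, 2003.
\end{thebibliography}

\end{document}
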